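# Optimal Robustness of Unmodified Wasserstein GANs on Contaminated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the ordinary Wasserstein GAN, the baseline that robust GANs were designed to replace, is already a robust estimator of a distribution. For every generator class, we prove a non-asymptotic error bound in which adversarial outliers enter only through their number. The bound is minimax optimal in standard nonparametric models. For example, take $L$-Lipschitz generators driven by Gaussian noise of dimension $k\ge3$, and $n$ observations of which a fraction $\varepsilon_o$ is corrupted. With probability $1-\delta$, the error is of order
$$L\Big\{n^{-1/k}+\sqrt{\log(1/\delta)/n}+\varepsilon_o\sqrt{\log(1/\varepsilon_o)}\Big\}$$
in any ambient dimension. The estimator uses neither $\varepsilon_o$ nor $\delta$. This removes the need to calibrate a number of blocks, as median-of-means GANs must.

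## 1 Introduction

The Wasserstein GAN (WGAN) [Arjovsky et al., 2017] fits a generator by minimizing the Wasserstein-1 distance between its output and the data. Training data are seldom clean, and one remote observation can make this distance arbitrarily large. A considerable literature has concluded that the loss must be changed.

The median-of-means GAN (MoM-GAN) splits the sample into $K$ blocks and replaces the average of the discriminator by the median of its block averages. Other proposals leave a prescribed share of the mass untransported. Each method introduces a parameter that must be matched to the unknown number of outliers. Xie et al. [2022], who analyze the MoM-GAN with ReLU networks, close with the problem of choosing $K$ adaptively.

We show that the loss need not be changed. Outliers raise the losses of competing generators by comparable amounts, so they have little effect on which generator wins. For constant generators this is the familiar robustness of the geometric median. We prove it for arbitrary generator classes.

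The reason is that the pointwise median of three 1-Lipschitz functions is 1-Lipschitz. A single discriminator can therefore collect almost its full reward on the outliers while comparing the generated law with the inliers.

### 1.1 Contributions

- We prove an oracle inequality for the unmodified WGAN on any complete separable metric space (Theorem 3.1). It tolerates any fraction of outliers below $1/2$, and it gives exponential confidence under heavy tails. The deterministic inequality behind it is attained with equality.
- We prove matching upper and lower bounds for Lipschitz generators and for moment classes (Corollaries 3.1 and 3.2, Proposition 3.2). In each model, one estimator is optimal simultaneously over contamination and confidence levels.
- For log-concave and Gaussian models, we obtain optimal dimension-free contamination terms without even a bound on the scale (Corollary 3.3).
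- The results apply to finite ReLU discriminators (Lemma 4.1). For arbitrary Lipschitz discriminator classes, a game with a second generator has the analogous guarantee and no tuning parameter (Theorem 3.2).

### 1.2 Related Works

**GAN-based Methods.** Liang [2021] and Huang et al. [2022] derive rates for GANs on clean data. Schreuder et al. [2021] allow outliers that stay in a bounded domain, and their bound depends on its size. Bernton et al. [2019] study minimum Wasserstein estimators in parametric models.

The closest precedents for the phenomenon studied here are the following. Bassetti and Regazzini [2006] treat the robustness of such estimators in location–scale families on the line. X. Liu [2026] observes numerically that a WGAN estimator of counterfactual distributions resists contamination, and attributes this to bounded discriminator gradients. We know of no earlier general bound for the unmodified estimator whose contamination term is uniform over the positions of the outliers and vanishes with their fraction.

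**Robust Learning Methods.** Staerman et al. [2021] introduced the MoM-GAN. The bound stated by Xie et al. [2022] needs a majority of clean blocks and contains a term $K/\sqrt n$, so it covers $o(\sqrt n)$ arbitrarily placed outliers. The uniform MoM bound of Lugosi and Mendelson [2019] has the smaller term $\sqrt{K/n}$. Gao et al. [2019] obtain robust Gaussian estimators from $f$-GANs.

Balaji et al. [2020] and Mukherjee et al. [2021] relax the marginal constraints of optimal transport. Nietert, Cummings and Goldfeld [2023] prove that minimizing a partial transport distance, with the contamination level as an input, has optimal expected error up to the error of the empirical measure. We borrow the dual expression of their distance for our analysis. Nietert, Goldfeld and Shafiee [2024] and Pittas and Pensia [2024] give filtering algorithms for related models. Our point is that the guarantee of partial transport is met, at every level at once, by the estimator that transports everything.

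We also use the notion of resilience [Steinhardt et al., 2018; Zhu et al., 2022]. The "automatic" robustness of Donoho and Liu [1988] concerns perturbations that are small in the distance being minimized. It does not apply here, since our perturbations are unbounded in that distance.

Section 2 describes the estimator, and Section 3 states the results. Section 4 treats implementation, Section 5 concludes, and Section 6 contains the proofs.

### 1.3 Preliminaries and Notations

Let $(\mathcal X,\rho)$ be a complete separable metric space, and let $\mathrm{Lip}$ be its class of real 1-Lipschitz functions. All distributions have finite first moments. We write $Qf=\int f\,dQ$ and $\operatorname{osc}(f)=\sup f-\inf f$, and $g_\#\nu$ denotes a push-forward. The symbols $c$, $\lesssim$ and $\gtrsim$ refer to absolute constants.

The integral probability metric (IPM) of a class $\mathcal F$ is
$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|.$$
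Modulo constants, every subclass of $\mathrm{Lip}$ is separable for pointwise convergence, so the suprema below are measurable. The Wasserstein distance of order $r$ is $\mathcal W_r$. By Kantorovich–Rubinstein duality, $\mathcal W_1=d_{\mathrm{Lip}}$, and the supremum is attained.

Define the *spread* and the *resilience* of $Q$ by
$$v(Q)^2=\sup_{f\in\mathrm{Lip}}\operatorname{Var}_Q f,\qquad
\omega_Q(\varepsilon)=\sup\big\{Q[u(f-Qf)]:\ f\in\mathrm{Lip},\ 0\le u\le1,\ Qu\le\varepsilon\big\}.$$
Thus $\omega_Q(\varepsilon)$ is the most that mass $\varepsilon$ can contribute to the mean of a centered Lipschitz function. It is nondecreasing, and splitting $u$ proportionally shows that it is subadditive. Hölder's inequality gives
$$\omega_Q(\varepsilon)\le\varepsilon^{1-1/q}\sup_{f\in\mathrm{Lip}}\|f-Qf\|_{L^q(Q)},\qquad\text{in particular}\quad \omega_Q(\varepsilon)\le v(Q)\sqrt\varepsilon. \tag{1.1}$$

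Finally, put
$$\mathcal W_1^\varepsilon(P,Q)=\sup\big\{(P-Q)f-\varepsilon\operatorname{osc}(f):\ f\in\mathrm{Lip}\text{ bounded}\big\}.$$
This quantity vanishes when $\mathrm{TV}(P,Q)\le\varepsilon$. It is used only in the analysis.

## 2 WGAN Method

### 2.1 Data and Model Assumptions

**A.1** *The clean sample $X_1,\dots,X_n$ is i.i.d. from $\mu$, where $v(\mu)<\infty$. An adversary inspects it and replaces at most $n_o$ points by arbitrary points of $\mathcal X$. We observe the result $x_1,\dots,x_n$.*

This includes the $O\cup I$ model of Xie et al. [2022]. We write $\mu_n$ and $P_n$ for the clean and observed empirical measures.

**A.2** *The noise has law $\nu$, and $\mathcal G$ is a nonempty class of measurable maps into $\mathcal X$ whose output laws have finite first moments.*

Put $\mathcal Q=\{g_\#\nu:g\in\mathcal G\}$ and $\omega_{\mathcal Q}=\sup_{Q\in\mathcal Q}\omega_Q$. The user does not need to know $\omega_{\mathcal Q}$.

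**A.3** *The discriminator class $\mathcal D\subset\mathrm{Lip}$ contains all functions*
$$x\mapsto\max_{i\le n}\{c_i-\rho(x,a_i)\},\qquad c_i\in\mathbb R,\ a_i\in\mathcal X. \tag{2.1}$$

The standard choice $\mathcal D=\mathrm{Lip}$ qualifies. Section 4 gives classes of finite ReLU networks that also qualify.

### 2.2 The Unmodified Estimator

The WGAN loss is
$$\mathcal L(g)=\sup_{d\in\mathcal D}\Big\{\frac1n\sum_{i=1}^n d(x_i)-\mathbb E_{z\sim\nu}\,d(g(z))\Big\}.$$
Under A.3 it equals $\mathcal W_1(P_n,g_\#\nu)$, by Lemma 4.1. Let $\widehat g\in\mathcal G$ be any generator with
$$\mathcal L(\widehat g)\le\inf_{g\in\mathcal G}\mathcal L(g)+\eta, \tag{2.2}$$
where $\eta\ge0$ is the optimization error. The estimate of $\mu$ is $\widehat\mu=\widehat g_\#\nu$.

## 3 Main Results

For $t>0$, write
$$\varepsilon_o=\frac{n_o}n,\qquad \varepsilon=\varepsilon_o+\frac{3t}n,\qquad
\Delta=4\,\mathbb E\mathcal W_1(\mu_n,\mu)+3v(\mu)\sqrt{\frac tn},\qquad
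\mathcal E=\inf_{Q\in\mathcal Q}\mathcal W_1(\mu,Q).$$

**Theorem 3.1 (Non-asymptotic Bound).** *Assume A.1–A.3 and $\varepsilon<1/2$. With probability at least $1-e^{-t}$, for every action of the adversary and every solution of (2.2),*
$$\mathcal W_1(\widehat\mu,\mu)\le\frac{3\mathcal E+2\Delta+4\omega_{\mathcal Q}(\varepsilon)+\eta}{1-2\varepsilon}. \tag{3.1}$$
*More generally, suppose that $\widehat g$ minimizes $\mathcal L+\mathrm{pen}$ to within $\eta$, where $\mathrm{pen}(g)\ge2\omega_{g_\#\nu}(\varepsilon)$. On the same event,*
$$(1-2\varepsilon)\mathcal W_1(\widehat\mu,\mu)\le\inf_{g\in\mathcal G}\big\{3\mathcal W_1(\mu,g_\#\nu)+2\,\mathrm{pen}(g)\big\}+2\Delta+\eta. \tag{3.2}$$

**Remark 1.** Suppose that $\mu$ and all members of $\mathcal Q$ have spread at most $\sigma$. For $n_o\le K\le n/10$, take $t=K$. Then (1.1) and (3.1) give
$$\mathcal W_1(\widehat\mu,\mu)\lesssim\mathcal E+\mathbb E\mathcal W_1(\mu_n,\mu)+\sigma\sqrt{K/n}+\eta$$
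with probability $1-e^{-K}$. This has the form of the uniform MoM guarantee with $K$ blocks, and one estimator meets it for every $K$. Under lighter tails, (3.1) improves the resulting contamination term $\sqrt{\varepsilon_o}$.

**Remark 2.** Some restriction on the model is unavoidable, since otherwise the contaminated law is itself a possible target. Bound (3.1) takes this restriction from the generator class. Bound (3.2) covers unrestricted classes when, as for the MoM-GAN, an upper bound on $\varepsilon$ is supplied. In both cases the discriminator sees ordinary averages of the raw data.

The theorem rests on a deterministic comparison of two candidates $Q$ and $R$.

**Lemma 3.1 (Error Decomposition).** *Let $P,Q,R$ be distributions, let $\varepsilon\in(0,1/2)$ be arbitrary, and put*
$$A=\mathcal W_1(P,Q)-\mathcal W_1(P,R)+2\mathcal W_1^\varepsilon(P,R).$$
*Then*
$$(1-2\varepsilon)\mathcal W_1(Q,R)\le A+2\omega_Q(\varepsilon)+2\omega_R(\varepsilon). \tag{3.3}$$
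*For each $\varepsilon$, there are distributions on $\mathbb R$ with $Q\ne R$ and $A=0$ for which equality holds. If $v(R)$ and $\mathcal W_2(Q,R)$ are finite, then also*
$$\mathcal W_1(Q,R)\le A+\sqrt{32\,\varepsilon\,\mathcal W_2(Q,R)\{v(R)+\mathcal W_2(Q,R)\}}. \tag{3.4}$$

The first two terms of $A$ may both be huge, but only their difference appears, and (2.2) controls it. The third term is controlled by the next result.

Call $\mathcal F\subset\mathrm{Lip}$ *stable* if $\phi\circ f\in\mathcal F$ whenever $f\in\mathcal F$ and $\phi:\mathbb R\to\mathbb R$ is 1-Lipschitz. A superscript $\mathcal F$ on $v$, $\omega$, $\Delta$ or $\mathcal E$ means that $\mathrm{Lip}$ and $\mathcal W_1$ are replaced by $\mathcal F$ and $d_{\mathcal F}$.

**Proposition 3.1 (Concentration under Heavy Tails).** *Assume A.1 and let $\mathcal F$ be stable. On an event of probability at least $1-e^{-t}$, determined by the clean sample, every bounded $f\in\mathcal F$ satisfies*
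$$(P_n-\mu)f\le\Delta^{\mathcal F}+\varepsilon\operatorname{osc}(f).$$
*For $\mathcal F=\mathrm{Lip}$, this says that $\mathcal W_1^\varepsilon(P_n,\mu)\le\Delta$.*

Our first application is to Lipschitz generators with Gaussian input, such as spectrally normalized networks of any width and depth.

**Corollary 3.1 (Lipschitz Generators).** *Assume A.1–A.3 and $\varepsilon\le0.49$. Let $\nu=N(0,I_k)$ with $k\ge3$, and let $\mu=g^*_\#\nu$. Suppose that $g^*$ and all $g\in\mathcal G$ are $L$-Lipschitz. With probability at least $1-e^{-t}$,*
$$\mathcal W_1(\widehat\mu,\mu)\lesssim\mathcal E+\eta+L\Big\{C_kn^{-1/k}+\sqrt{t/n}+\varepsilon_o\sqrt{\log(1/\varepsilon_o)}\Big\},$$
*where $C_k$ depends only on $k$.*

Next we consider generators large enough to memorize a sample, as in Yang et al. [2022] and Xie et al. [2022]. Let $\mathcal X=\mathbb R^p$ with any norm. For $2\le q\le\infty$, let $\mathcal M_q(\sigma)$ be the set of laws of random vectors $Y$ such that $(\mathbb E\|Y-m\|^q)^{1/q}\le\sigma$ for some center $m$. For $q=\infty$ this means $\|Y-m\|\le\sigma$ almost surely.

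**Corollary 3.2 (Moment Classes and Other Losses).** *Assume A.1, A.3, $\varepsilon\le0.49$ and $\mu\in\mathcal M_q(\sigma)$. Let $\nu$ be uniform on $[0,1]$. Let $\mathcal G$ consist of the ReLU networks with biases and one hidden layer of width $2n$ whose output law lies in $\mathcal M_q(2\sigma)$. For each evaluation class $\mathcal F\subset\mathrm{Lip}$, with probability at least $1-3e^{-t}$,*
$$d_{\mathcal F}(\widehat\mu,\mu)\lesssim\mathbb E\,d_{\mathcal F}(\mu_n,\mu)+\sigma\sqrt{t/n}+\sigma\varepsilon_o^{1-1/q}+\eta. \tag{3.5}$$
*If $\eta\le\sigma\varepsilon^{1-1/q}$, then on the same event, for all $1\le r<q$,*
$$\mathcal W_r(\widehat\mu,\mu)\lesssim\mathcal W_r(\mu_n,\mu)+\sigma\varepsilon^{1/r-1/q}. \tag{3.6}$$

The estimator depends on neither $\mathcal F$ nor $r$. Bound (3.6) has the contamination rate that Nietert, Cummings and Goldfeld [2023] obtain by partial transport of order $r$.

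Xie et al. [2022] take $\mu$ on $[0,1]^p$ and evaluate with the Hölder class $\mathcal H^b$. In that setting, (3.5) and the known rate of the empirical measure [Huang et al., 2022] give, for every $b\ge1$, the order
$$(n^{-b/p}\vee n^{-1/2})+\sqrt{t/n}+n_o/n.$$
The constants depend on $b$ and $p$, and the first term has the usual extra logarithm when $p=2b$.

No estimator improves on the rates in Corollary 3.1 and (3.5), even if it is given $n_o$ and $t$.

**Proposition 3.2 (Minimax Lower Bounds).** *Let $\mathcal X$ be Euclidean $\mathbb R^p$, $5\le t\le n$ and $n_o\le n/2$. For any estimator $\widetilde\mu$, there are a target in the indicated class and an adversary for which the following holds with probability greater than $e^{-t}$.*

*(a) For the $L$-Lipschitz images of $N(0,I_k)$, where $p>k$,*
$$\mathcal W_1(\widetilde\mu,\mu)\gtrsim L\Big\{c_kn^{-1/k}+\sqrt{t/n}+\varepsilon_o\sqrt{\log(1/\varepsilon_o)}\Big\},$$
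*with $c_k>0$ depending only on $k$.*

*(b) For $\mathcal M_q(\sigma)$ and any fixed $\mathcal F\subset\mathrm{Lip}$ containing the first coordinate function,*
$$d_{\mathcal F}(\widetilde\mu,\mu)\gtrsim\sup_{\gamma\in\mathcal M_q(\sigma)}\mathbb E\,d_{\mathcal F}(\gamma_n,\gamma)+\sigma\sqrt{t/n}+\sigma\varepsilon_o^{1-1/q},$$
*where $\gamma_n$ is the empirical measure of $n$ draws from $\gamma$.*

Under a shape constraint, the class may contain all scales.

**Corollary 3.3 (Unknown Scale).** *Assume A.1–A.3 on Euclidean $\mathbb R^p$, with $\mu\in\mathcal Q$. There is an absolute $c>0$ such that, if $\varepsilon\le c$, the following hold with probability at least $1-e^{-t}$.*

*(a) If $\mathcal Q$ is the class of all log-concave laws, then*
$$\mathcal W_1(\widehat\mu,\mu)\lesssim\Delta+\eta+v(\mu)\,\varepsilon\log(1/\varepsilon).$$

*(b) If $\mathcal Q$ is the class of all Gaussian laws and $\mu=N(\theta,\Sigma)$, then*
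$$\mathcal W_1(\widehat\mu,\mu)\lesssim\Delta+\eta+\|\Sigma\|_{\mathrm{op}}^{1/2}\,\varepsilon.$$

Both contamination terms are optimal, as shown at the end of the proof. We do not claim that the sampling term $\Delta$ is optimal for these two classes.

Finally, we drop A.3. Let $\mathcal D\subset\mathrm{Lip}$ be arbitrary, for instance a small class of norm-constrained networks. Define the stable class
$$\mathcal F=\{\phi\circ d:\ d\in\mathcal D,\ \phi:\mathbb R\to\mathbb R\text{ is 1-Lipschitz}\}.$$
Following the principle of estimation by pairwise tests [Lecué and Lerasle, 2020; Baraud, 2021], we let the discriminator name a rival generator:
$$\mathcal T(Q)=\sup_{d\in\mathcal D}\ \sup_{Q'\in\mathcal Q}\big\{\mathcal W_1(d_\#P_n,d_\#Q)-\mathcal W_1(d_\#P_n,d_\#Q')\big\}.$$

**Theorem 3.2 (Arbitrary Discriminators).** *Assume A.1, A.2 and $\varepsilon<1/2$. With probability at least $1-e^{-t}$, every $\widetilde\mu\in\mathcal Q$ minimizing $\mathcal T$ to within $\eta$ satisfies*
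$$d_{\mathcal D}(\widetilde\mu,\mu)\le d_{\mathcal F}(\widetilde\mu,\mu)\le\frac{5\mathcal E^{\mathcal F}+4\Delta^{\mathcal F}+8\omega_{\mathcal Q}^{\mathcal F}(\varepsilon)+\eta}{1-2\varepsilon}.$$

This estimator differs from the WGAN, but it also has no blocks or trimming level. Its sampling error is that of $\mathcal F$, which can be far smaller than that of $\mathrm{Lip}$.

## 4 Implementation

### 4.1 Finite Networks and Finite Noise Samples

**Lemma 4.1 (Exact Discriminators).** *Under A.3, $\mathcal L(g)=\mathcal W_1(P_n,g_\#\nu)$ for all data and all $g$. If $\rho$ is the $\ell_1$ or $\ell_\infty$ distance on $\mathbb R^p$, then A.3 holds for the class of 1-Lipschitz ReLU networks with biases, of a suitable width $O(np)$ and depth $O(\log(2np))$.*

The required size therefore does not depend on the magnitude of the outliers.

Suppose that the expectation over $\nu$ is replaced by an average over $m$ noise samples, with empirical measure $\nu_m$. Every loss changes by at most $\zeta=\sup_g\mathcal W_1(g_\#\nu_m,g_\#\nu)$, so $\eta$ increases by at most $2\zeta$. In Corollary 3.1 we have $\zeta\le L\,\mathcal W_1(\nu_m,\nu)$, so $m=n$ preserves the rate.

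### 4.2 Relation to Reported Experiments

We report no new experiments. Two observations explain why our results are consistent with the failures of WGAN reported by Xie et al. [2022].

First, A.3 cannot simply be omitted, and weight clipping does not guarantee it. Take $p=1$, constant generators, $n-1$ observations at $0$, and one observation at $M>0$. Bias-free ReLU networks are linear on $[0,\infty)$. For any symmetric class of them, $\delta_{M/n}$ has loss zero and is a minimizer, so the error is unbounded in $M$. Minimizing $\mathcal W_2$ gives the same answer. Under A.3, the minimizer is $\delta_0$ whenever $n\ge3$.

Second, a small Wasserstein error does not mean that no generated sample resembles an outlier. A minimax estimator may place mass of order $\varepsilon_o$ on the outliers when the model allows it.

## 5 Conclusion

The sensitivity of the Wasserstein-1 distance to outliers does not pass to its minimizer over a resilient generator class. The ordinary WGAN adapts to the contamination and confidence levels. It attains the minimax rate for Lipschitz generators and for moment classes, so no number of blocks has to be selected in these models.

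Our results concern approximate global minimizers. Whether gradient training reaches them, and whether a gradient penalty can replace the Lipschitz constraint, are questions that we leave open.

## 6 Proofs

Two cited results, Lemmas 6.1 and 6.2, are stated at the end of this section.

**Proof of Theorem 3.1.** Work on the event of Proposition 3.1 for $\mathcal F=\mathrm{Lip}$. Fix $g\in\mathcal G$ and put $R=g_\#\nu$. Then
$$\mathcal W_1^\varepsilon(P_n,R)\le\Delta+\mathcal W_1(\mu,R).$$
By Lemma 4.1, the penalized estimator satisfies
$$\mathcal W_1(P_n,\widehat\mu)-\mathcal W_1(P_n,R)\le\mathrm{pen}(g)-\mathrm{pen}(\widehat g)+\eta.$$
Apply (3.3) to $(P_n,\widehat\mu,R)$. Since $2\omega_{\widehat\mu}(\varepsilon)\le\mathrm{pen}(\widehat g)$ and $2\omega_R(\varepsilon)\le\mathrm{pen}(g)$,
$$(1-2\varepsilon)\mathcal W_1(\widehat\mu,R)\le2\,\mathrm{pen}(g)+2\Delta+2\mathcal W_1(\mu,R)+\eta.$$
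The triangle inequality gives (3.2).

If $\omega_{\mathcal Q}(\varepsilon)$ is finite, the constant penalty $2\omega_{\mathcal Q}(\varepsilon)$ is admissible and does not change the estimator. This gives (3.1), which is trivial otherwise. ∎

**Proof of Lemma 3.1.** Put $w=\mathcal W_1(Q,R)$.

*Step 1: a median of discriminators.* Choose $f_0,f_1\in\mathrm{Lip}$ with
$$(P-R)f_0=\mathcal W_1(P,R),\qquad (R-Q)f_1=w.$$
Let $\varphi=(f_1-f_0)/2\in\mathrm{Lip}$. For $a\le b$, let $\psi=\operatorname{med}(a,\varphi,b)$, and define
$$h=f_0+2\psi=\operatorname{med}(f_0+2a,\ f_1,\ f_0+2b).$$
Pointwise maxima and minima preserve $\mathrm{Lip}$, so $h\in\mathrm{Lip}$. We also have $h=f_1-2(\varphi-\psi)$. Using one expression for $h$ in each summand,
$$
\begin{aligned}
\mathcal W_1(P,Q)&\ge(P-R)h+(R-Q)h\\
&=\mathcal W_1(P,R)+2(P-R)\psi+w-2(R-Q)(\varphi-\psi).
\end{aligned}
$$
The function $-\psi$ is 1-Lipschitz with oscillation at most $b-a$. Hence $-(P-R)\psi\le\mathcal W_1^\varepsilon(P,R)+\varepsilon(b-a)$, and
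$$w\le A+2\varepsilon(b-a)+2(R-Q)(\varphi-\psi). \tag{6.1}$$

*Step 2: proof of (3.3).* Since $\varphi-\psi=(\varphi-b)_+-(a-\varphi)_+$, inequality (6.1) implies
$$w\le A+2\{\varepsilon b+R(\varphi-b)_+\}+2\{-\varepsilon a+Q(a-\varphi)_+\}. \tag{6.2}$$
Choose $b_0$ with $R(\varphi>b_0)\le\varepsilon\le R(\varphi\ge b_0)$. There is a function $u$ with $1_{\{\varphi>b_0\}}\le u\le1_{\{\varphi\ge b_0\}}$ and $Ru=\varepsilon$. Therefore
$$\varepsilon b_0+R(\varphi-b_0)_+=R[u\varphi]\le\varepsilon R\varphi+\omega_R(\varepsilon). \tag{6.3}$$
The same argument for $-\varphi$ under $Q$ gives a number $a_0$ with
$$-\varepsilon a_0+Q(a_0-\varphi)_+\le-\varepsilon Q\varphi+\omega_Q(\varepsilon). \tag{6.4}$$
If $a_0\le b_0$, take $(a,b)=(a_0,b_0)$ in (6.2). Since $(R-Q)\varphi\le w$, we obtain (3.3).

Suppose now that $a_0>b_0$. Insert $R\varphi\le b_0+R(\varphi-b_0)_+$ into (6.3), and $Q\varphi\ge a_0-Q(a_0-\varphi)_+$ into (6.4). This gives
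$$(1-\varepsilon)R(\varphi-b_0)_+\le\omega_R(\varepsilon),\qquad(1-\varepsilon)Q(a_0-\varphi)_+\le\omega_Q(\varepsilon).$$
Taking $a=b=b_0$ in (6.2), and using $(b_0-\varphi)_+\le(a_0-\varphi)_+$, we get
$$(1-\varepsilon)w\le(1-\varepsilon)A+2\omega_R(\varepsilon)+2\omega_Q(\varepsilon).$$
The triangle inequality gives $A\ge-w$, so $(1-\varepsilon)A\le A+\varepsilon w$. Again (3.3) follows.

*Step 3: proof of (3.4).* For $\tau>0$, take $[a,b]=[R\varphi-\tau,R\varphi+\tau]$. The function $\chi=\varphi-\psi$ is 1-Lipschitz, being a soft threshold of $\varphi$, and it vanishes where $|\varphi-R\varphi|\le\tau$.

Couple $X\sim R$ and $Y\sim Q$ optimally for $\mathcal W_2$, and put $D=\rho(X,Y)$. If $|\varphi(X)-R\varphi|+D\le\tau$, then $\chi(X)=\chi(Y)=0$. In all cases, therefore,
$$\chi(X)-\chi(Y)\le\frac{D\,(|\varphi(X)-R\varphi|+D)}{\tau}.$$
By (6.1) and the Cauchy–Schwarz inequality,
$$w\le A+4\varepsilon\tau+\frac2\tau\,\mathcal W_2(Q,R)\{v(R)+\mathcal W_2(Q,R)\}.$$
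Taking the infimum over $\tau$ gives (3.4).

*Step 4: equality.* Let $s=2\varepsilon/(1-2\varepsilon)$, and take
$$R=(1-\varepsilon)\delta_0+\varepsilon\delta_{-1},\quad Q=(1-\varepsilon)\delta_s+\varepsilon\delta_{s+1},\quad P=(1-\varepsilon)\delta_0+\varepsilon\delta_{s+1}.$$
Then $\mathcal W_1(P,R)=\varepsilon(s+2)=(1-\varepsilon)s=\mathcal W_1(P,Q)$ and $\mathrm{TV}(P,R)=\varepsilon$, so $A=0$. Also $w=s+2\varepsilon$ and $\omega_Q(\varepsilon)=\omega_R(\varepsilon)=\varepsilon(1-\varepsilon)$. Both sides of (3.3) equal $4\varepsilon(1-\varepsilon)$. ∎

**Proof of Proposition 3.1.** The choice of truncation level follows the analysis of the trimmed mean by Lugosi and Mendelson [2021]. Put
$$\Delta_0=2\,\mathbb E\,d_{\mathcal F}(\mu_n,\mu)+v^{\mathcal F}(\mu)\sqrt{2t/n},\qquad T=\frac{3n\Delta_0}{4t}.$$
Since $(P_n-\mu_n)f\le\varepsilon_o\operatorname{osc}(f)$, it suffices to bound $(\mu_n-\mu)f$. If $\Delta_0=0$, this quantity almost surely vanishes on $\mathcal F$, so assume $\Delta_0>0$.

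By Lemma 6.1, with probability at least $1-e^{-t}$,
$$\sup\{(\mu_n-\mu)f:\ f\in\mathcal F,\ \operatorname{osc}(f)\le T\}\le\Delta_0+\frac{4Tt}{3n}=2\Delta_0.$$
Any bounded $f\in\mathcal F$ can be cut into $J=\lceil\operatorname{osc}(f)/T\rceil$ layers:
$$f-\inf f=\sum_{j=0}^{J-1}\min\{(f-\inf f-jT)_+,\,T\}.$$
Each layer lies in $\mathcal F$ by stability, and has oscillation at most $T$. Hence, on the same event,
$$(\mu_n-\mu)f\le2\Delta_0\Big(1+\frac{\operatorname{osc}(f)}T\Big)\le\Delta^{\mathcal F}+\frac{3t}n\operatorname{osc}(f).\qquad∎$$

**Proof of Corollary 3.1.** Let $Q$ be an $L$-Lipschitz image of $\nu$, and let $f\in\mathrm{Lip}$. Gaussian concentration gives $Qe^{\lambda(f-Qf)}\le e^{\lambda^2L^2/2}$ for all $\lambda$, and hence $v(Q)\le L$.

If $0\le u\le1$ and $Qu=\alpha>0$, Jensen's inequality under the law $uQ/\alpha$ gives
$$\exp\{\lambda\,Q[u(f-Qf)]/\alpha\}\le\alpha^{-1}e^{\lambda^2L^2/2}.$$
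Optimizing over $\lambda>0$ yields $Q[u(f-Qf)]\le L\alpha\sqrt{2\log(1/\alpha)}$. This bound increases on $(0,1/2]$. By subadditivity and (1.1),
$$\omega_{\mathcal Q}(\varepsilon)\le L\varepsilon_o\sqrt{2\log(1/\varepsilon_o)}+L\sqrt{3t/n}.$$

Finally, $\mathbb E\mathcal W_1(\mu_n,\mu)\le L\,\mathbb E\mathcal W_1(\nu_n,\nu)$. For a law on $\mathbb R^k$ with $k\ge3$ and all moments finite, the last expectation is $O(n^{-1/k})$ [Fournier and Guillin, 2015, Theorem 1]. Now apply (3.1). ∎

**Proof of Corollary 3.2.** Let $m$ be a center for $\mu$, and put $T=\sigma(n/t)^{1/q}$. Set $X_i'=X_i$ if $\|X_i-m\|\le T$, and $X_i'=m$ otherwise. Let $\mu'$ be the law of $X_i'$, and let $R$ be the empirical measure of these points.

*Step 1: $R$ is an admissible competitor.* Consider $n$ i.i.d. variables with values in $[0,an/t]$ and mean at most $a$. By Bernstein's inequality, their average is at most $a(1+\sqrt2+1/3)\le3a$ with probability at least $1-e^{-t}$.

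Apply this to $\|X_i'-m\|^q$ with $a=\sigma^q$, and to $1_{\{X_i'\ne X_i\}}$ with $a=t/n$. With probability at least $1-2e^{-t}$,
$$R\in\mathcal M_q(\sqrt3\sigma),\qquad\mathrm{TV}(P_n,R)\le\varepsilon.$$
For $q=\infty$ nothing is truncated, and both statements hold almost surely.

Take the step function on $[0,1]$ with values $X_1',\dots,X_n'$ on equal intervals, and replace its jumps by linear pieces. The result is a one-hidden-layer ReLU network of width at most $2n$, with values in the convex hull of the $X_i'$. As the linear pieces shrink, its output law converges to $R$ in $\mathcal W_1$ and eventually lies in $\mathcal M_q(2\sigma)$. Hence
$$\mathcal W_1(P_n,\widehat\mu)\le\mathcal W_1(P_n,R)+\eta.$$
By (1.1), every law in $\mathcal M_q(2\sigma)$ has resilience at most $4\sigma\varepsilon^{1-1/q}$. Thus (3.3) gives
$$(1-2\varepsilon)\mathcal W_1(\widehat\mu,R)\le16\sigma\varepsilon^{1-1/q}+\eta. \tag{6.5}$$

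*Step 2: proof of (3.5).* We have $\mathbb E\|X_i-X_i'\|\le Tt/n\le\sigma\sqrt{t/n}$. Consequently,
$$d_{\mathcal F}(\mu',\mu)\le\sigma\sqrt{t/n},\qquad\mathbb E\,d_{\mathcal F}(R,\mu')\le\mathbb E\,d_{\mathcal F}(\mu_n,\mu)+2\sigma\sqrt{t/n}.$$
Under $\mu'$, the centered members of $\mathcal F$ are bounded by $2T$ and have variance at most $\sigma^2$. By Lemma 6.1, with probability at least $1-e^{-t}$,
$$d_{\mathcal F}(R,\mu)\lesssim\mathbb E\,d_{\mathcal F}(\mu_n,\mu)+\sigma\sqrt{t/n}.$$
Combine this with (6.5) and $\varepsilon^{1-1/q}\le\varepsilon_o^{1-1/q}+\sqrt{3t/n}$.

*Step 3: proof of (3.6).* Let $D$ be the distance traveled in a $\mathcal W_1$-optimal coupling of $\widehat\mu$ and $R$. Their centers are within $\|D\|_1+4\sigma$ of each other, so $\|D\|_q\le\|D\|_1+8\sigma\lesssim\sigma$. Interpolating between $L^1$ and $L^q$, and using (6.5), gives $\|D\|_r\lesssim\sigma\varepsilon^{1/r-1/q}$.

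In an optimal coupling of $\mu_n$ and $\mu$, replace each truncated point by $m$. These points have mass at most $\varepsilon$, so Hölder's inequality gives
$$\mathcal W_r(R,\mu)\le\mathcal W_r(\mu_n,\mu)+\sigma\varepsilon^{1/r-1/q}.$$
The triangle inequality completes the proof. ∎

**Proof of Proposition 3.2.** The arguments are standard two-point and random-sign constructions. It suffices to treat each term separately, since the largest is at least a third of the sum. We identify $\mathbb R$ with the first coordinate axis.

*Step 1: contamination terms.* Suppose that $\mathrm{TV}(Q,Q')\le\varepsilon_o/2$. Couple their samples optimally, coordinate by coordinate. By Markov's inequality, the samples differ in at most $n_o$ places with probability at least $1/2$. On that event, a randomized adversary can turn the first sample into the second. Under one of the two laws, the error is therefore at least half their distance with probability at least $1/4$.

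For (b), take $\delta_0$ and $(1-\alpha)\delta_0+\alpha\delta_{\sigma\alpha^{-1/q}}$, with $\alpha=\varepsilon_o/2$.

For (a), let $\alpha=\varepsilon_o/4$, let $\Phi$ be the standard normal distribution function, and put $I=\Phi'\circ\Phi^{-1}$. The map $G=\Phi^{-1}((1-\alpha)\Phi)$ has derivative
$$G'=\frac{(1-\alpha)I(\Phi)}{I((1-\alpha)\Phi)}\le1,$$
because $I$ is concave and $I(0)=0$. It sends $N(0,1)$ to the same law conditioned to avoid its upper $\alpha$-tail.

The images of $N(0,1)$ under $LG$ and $-LG$ are thus in the class, and their total variation distance is $\alpha/(1-\alpha)\le\varepsilon_o/2$. Their means differ by
$$\frac{2L\,I(\alpha)}{1-\alpha}\gtrsim L\alpha\sqrt{\log(1/\alpha)}.$$

*Step 2: confidence terms.* For (a), take $N(0,L^2)$ and $N(L\sqrt{t/n},L^2)$. For (b), take the two laws on $\{-\sigma,\sigma\}$ that give $\sigma$ the weights $1/2$ and $1/2+\sqrt{t/(8n)}$.

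In both cases, the Kullback–Leibler divergence of the second sample law from the first is at most $t/2$. By the Bretagnolle–Huber inequality, any test errs under one of them with probability at least $e^{-t/2}/4>e^{-t}$. The means are separated by the claimed order.

*Step 3: the sampling term in (a).* Divide $[0,1]^k$ into cubes $B_j$ of side $h=1/\lceil(2n)^{1/k}\rceil$, and let $\phi_j(z)=\operatorname{dist}(z,B_j^c)$. For independent uniform signs $\xi_j$, define the $L$-Lipschitz map
$$g_\xi(z)=\frac L{\sqrt2}\Big(z,\ \sum_j\xi_j\phi_j(z),\ 0,\dots,0\Big).$$
Let $U$ index the cubes containing none of the $n$ latent points. It comprises at least half of the cubes. Flipping the signs in $U$ gives a vector $\xi'$ that is equally likely and produces the same data.

For $z\in B_j$ with $j\in U$, the point $g_\xi(z)$ is at distance at least $L\phi_j(z)$ from the image of $g_{\xi'}$, which is a rescaled graph of a 1-Lipschitz function. The two output laws are therefore at $\mathcal W_1$ distance at least $L\sum_{j\in U}\nu\phi_j\ge c_kLh$. The error is at least half of this with probability at least $1/2$ on average over $\xi$, and hence for some fixed $\xi$.

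*Step 4: the sampling term in (b).* Fix $\gamma\in\mathcal M_q(\sigma)$ with center $m$, and put $e_n=\mathbb E\,d_{\mathcal F}(\gamma_n,\gamma)$. Write $\|\cdot\|_{\mathcal F}$ for the IPM seminorm. Draw $Z_j^+,Z_j^-$, $j\le2n$, independently from $\gamma$. Put $y_j=(\delta_{Z_j^+}-\delta_{Z_j^-})/(4n)$ and
$$B=\mathbb E_\xi\Big\|\sum_j\xi_jy_j\Big\|_{\mathcal F},\qquad S=1\vee\frac1{2n\sigma^q}\sum_j\max_\pm\|Z_j^\pm-m\|^q,$$
with $S=1$ if $q=\infty$. Symmetrization gives $\mathbb EB\ge e_n/4$, while $\mathbb ES\le3$. We may therefore fix a realization with $B/S\ge e_n/12$. All the laws
$$\mu_\xi=(1-S^{-1})\delta_m+\frac1{2nS}\sum_j\delta_{Z_j^{\xi_j}}$$
belong to $\mathcal M_q(\sigma)$.

Draw $\xi$ uniformly, and sample from $\mu_\xi$ by first drawing the mixture indices. Let $U$ be the set of indices $j$ never drawn. Each $j$ belongs to $U$ with the same probability, which is at least $1/2$.

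Put $V=\|\sum_{j\in U}\xi_jy_j\|_{\mathcal F}$. Flipping the signs in $U$ preserves both the data and $V$, and moves $\mu_\xi$ by $2V/S$. Conditionally on $V$, the error is thus at least $V/S$ with probability at least $1/2$.

Jensen's inequality gives $\mathbb EV\ge B/2$ and $\mathbb EV^2\le\mathbb E\|\sum_j\xi_jy_j\|_{\mathcal F}^2$. The latter is at most $2B^2$ by the Khinchin–Kahane inequality [Latała and Oleszkiewicz, 1994]. The Paley–Zygmund inequality now gives $\mathbb P(V\ge B/4)\ge1/32$. So, for some $\xi$, the error is at least $e_n/48$ with probability at least $1/64>e^{-5}$. Choose $\gamma$ to attain half the supremum. ∎

**Proof of Corollary 3.3.** Put $w=\mathcal W_1(\widehat\mu,\mu)$. On the event of Proposition 3.1, Lemma 3.1 applies to $(P_n,\widehat\mu,\mu)$ with $A\le\eta+2\Delta$.

(a) Let $v_1(Q)=\sup_{f\in\mathrm{Lip}}\min_aQ|f-a|$. Since $|f-a|\in\mathrm{Lip}$,
$$v_1(\widehat\mu)\le v_1(\mu)+w\le v(\mu)+w.$$
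For log-concave $Q$, Lemma 6.2 and the bound $Q|f-Qf|\le2v_1(Q)$ give exponential tails at scale $v_1(Q)$. For every $x\ge0$ and every $u$ in the definition of resilience,
$$Q[u(f-Qf)]\le\varepsilon x+Q(f-Qf-x)_+.$$
Taking $x$ of order $v_1(Q)\log(1/\varepsilon)$ gives $\omega_Q(\varepsilon)\le\kappa v_1(Q)$, where $\kappa\lesssim\varepsilon\log(1/\varepsilon)$. Then (3.3) yields
$$(1-2\varepsilon-2\kappa)w\le\eta+2\Delta+4\kappa v(\mu).$$
The factor on the left is at least $1/2$ for small $\varepsilon$.

(b) We first show that $\mathcal W_2\le4\mathcal W_1$ for any two Gaussian laws. Suppose that they are centered, with nonsingular covariances $\Sigma_1,\Sigma_2$. There is a positive definite $H$ with $H\Sigma_1H=\Sigma_2$. Let $s,s'\in\mathbb R^p$ list their coordinate standard deviations in an orthonormal eigenbasis of $H$.

The coupling $(X,HX)$ gives $\mathcal W_2\le\|s-s'\|_2$. The 1-Lipschitz functions $\sum_ja_j|x_j|$ with $\|a\|_2=1$ give $\mathcal W_1\ge\sqrt{2/\pi}\,\|s-s'\|_2$. Thus $\mathcal W_2\le\sqrt{\pi/2}\,\mathcal W_1$, and continuity covers singular covariances. For general Gaussian laws, the means differ by at most $\mathcal W_1$. Centering then gives $\mathcal W_2\le(1+\sqrt{2\pi})\mathcal W_1\le4\mathcal W_1$.

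Now (3.4) gives, for $128\varepsilon\le1/64$,
$$w\le A+\sqrt{128\,\varepsilon w\{v(\mu)+4w\}}\le A+\frac w2+128\,\varepsilon v(\mu).$$
Since $v(\mu)=\|\Sigma\|_{\mathrm{op}}^{1/2}$, the claim follows.

For optimality of the contamination terms, use Step 1 of the preceding proof with $\alpha=\varepsilon_o/2$. In (a), compare the standard exponential law with its conditioning on $[0,\log(1/\alpha)]$. The total variation distance is $\alpha$, and the means differ by $\alpha\log(1/\alpha)/(1-\alpha)$. In (b), compare $N(0,1)$ with $N(\alpha,1)$. ∎

**Proof of Theorem 3.2.** Work on the event of Proposition 3.1 for $\mathcal F$. Fix $R\in\mathcal Q$, and put
$$B=2\Delta^{\mathcal F}+2d_{\mathcal F}(\mu,R)+4\omega_{\mathcal Q}^{\mathcal F}(\varepsilon).$$
For all $d\in\mathcal D$ and $Q\in\mathcal Q$,
$$\mathcal W_1^\varepsilon(d_\#P_n,d_\#R)\le\Delta^{\mathcal F}+d_{\mathcal F}(\mu,R),\qquad\omega_{d_\#Q}(\varepsilon)\le\omega_{\mathcal Q}^{\mathcal F}(\varepsilon).$$
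Applying (3.3) on the real line gives
$$\mathcal W_1(d_\#P_n,d_\#Q)-\mathcal W_1(d_\#P_n,d_\#R)\ge(1-2\varepsilon)\mathcal W_1(d_\#Q,d_\#R)-B.$$
Hence $\mathcal T(R)\le B$. Since $\sup_d\mathcal W_1(d_\#Q,d_\#R)=d_{\mathcal F}(Q,R)$, we also get
$$\mathcal T(Q)\ge(1-2\varepsilon)d_{\mathcal F}(Q,R)-B.$$
Thus $(1-2\varepsilon)d_{\mathcal F}(\widetilde\mu,R)\le2B+\eta$. Apply the triangle inequality and take the infimum over $R$. ∎

**Proof of Lemma 4.1.** Given $f\in\mathrm{Lip}$, take the McShane extension
$$d(x)=\max_i\{f(x_i)-\rho(x,x_i)\}.$$
It has the form (2.1), agrees with $f$ on the data, and is at most $f$ everywhere. Hence $(P_n-Q)d\ge(P_n-Q)f$ for every $Q$. This proves $\mathcal L(g)\ge\mathcal W_1(P_n,g_\#\nu)$. The reverse inequality holds because $\mathcal D\subset\mathrm{Lip}$.

For the network size, use $|a|=a_++(-a)_+$ and $\max(a,b)=a_+-(-a)_++(b-a)_+$, and arrange the maxima in binary trees. ∎

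**Lemma 6.1 (Bousquet, 2002).** *Let $\mathcal F$ be a countable class with $|f-\mu f|\le B$ almost surely and $\operatorname{Var}_\mu f\le v^2$. Put $Z=d_{\mathcal F}(\mu_n,\mu)$. With probability at least $1-e^{-t}$,*
$$Z\le\mathbb EZ+\sqrt{\frac{2t(v^2+2B\,\mathbb EZ)}n}+\frac{Bt}{3n}\le2\,\mathbb EZ+v\sqrt{\frac{2t}n}+\frac{4Bt}{3n}.$$

**Lemma 6.2 (Milman, 2009).** *There is an absolute $c>0$ with the following property. Let $Q$ be log-concave on a Euclidean space, and suppose that $Q|f-Qf|\le M$ for all $f\in\mathrm{Lip}$, where $M>0$. Then*
$$Q(|f-Qf|\ge x)\le e^{1-cx/M}\qquad\text{for all }f\in\mathrm{Lip}\text{ and }x>0.$$
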